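# On almost linear algebraic solvers under an absolute resolvent bound

Claude

*Autonomous unpublished manuscript*

## SUMMARY

For a nonsingular real $n\times n$ matrix $A$, let $\Gamma(A)$ be the supremum over $t>0$ of the spectral norm of the entrywise modulus of $t(A+tI)^{-1}$. We construct a randomized W-cycle that accesses the matrix only through products with $A$ and $A^T$. If such a product costs $m\ge n$ operations, the condition number is polynomial in $n$, and $\Gamma(A)\le n^{o(1)}$, then the setup and each cycle cost $mn^{o(1)}$ operations in exact arithmetic. Each cycle reduces the residual by a factor of four.

This extends almost linear solvability from diagonally dominant matrices to all polynomially conditioned symmetric matrices whose semigroup is bounded in the maximum norm. The theorem also covers polynomially conditioned positive definite matrices whose shifts $A+tI$ admit rapidly convergent multigrid methods with sparse interpolation and level graphs of polynomial growth. These methods need not be known, and their coarse basis functions may have supports of any shape.

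KEY WORDS: algebraic multigrid, W-cycle, resolvent estimates, randomized setup, semicoarsening

## 1. Introduction

This paper gives a purely algebraic solver with an almost linear bound on its total cost, setup included, under a hypothesis that involves neither signs nor geometry.

Our starting point is the two-grid identity of Falgout, Vassilevski and Zikatanov [11, Theorem 4.3], which says exactly what a coarse space must approximate. The optimal transfer operators it leads to are dense in general [11, 5]. It is observed in [11] that the optimal restriction has sparse approximations when its entries decay. An algebraic multigrid (AMG) method, however, does not know in which directions to expect decay. Moreover, on coarse levels the entries that matter are both small and numerous. We replace decay by summability, and truncation by sampling.

Write $|X|$ for the entrywise modulus of $X$ and $\|X\|$ for the spectral norm, and put

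$$\Gamma(A)=\sup_{t>0}\ \big\|\,|t(A+tI)^{-1}|\,\big\| . \tag{1.1}$$

If some shift is singular, we set $\Gamma(A)=\infty$. Let $\kappa$ bound the condition number of $A$, and let a product with $A$ or $A^T$ cost $m\ge n$ operations. The main result, Theorem 5.1, constructs a cycle that reduces every residual by a factor of four. The construction succeeds with probability $1-\beta$, and both it and the cycle cost

$$m\,\big(\Gamma(A)\log(n\kappa/\beta)\big)^{O(1)}\,2^{O(\sqrt{\log\kappa})}$$

exact arithmetic operations. The proof rests on Theorem 4.1: any matrix $F$ with moderate $\||F|\|$ can be approximated in norm by a fast operator, using only a few products with $F$ and $F^T$.

There are two applications. The first concerns stability in the maximum norm. For a symmetric matrix, diagonal dominance with nonnegative diagonal is equivalent to $\|e^{-sA}\|_\infty\le1$ for all $s\ge0$. Corollary 6.1 allows the constant $1$ to be replaced by any other, at a cost polynomial in that constant.

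The second concerns multigrid hierarchies that exist but are not known. Let $A$ be symmetric positive definite (s.p.d.) and polynomially conditioned. Suppose that each $A+tI$ has a rapidly convergent V-cycle with few levels, sparse interpolation, and level graphs of polynomial growth. Corollary 6.2 shows that the same algorithm then runs in almost linear time. Arbitrary semicoarsening is allowed within these conditions. A single such hierarchy with stable bases and the weak approximation property also suffices.

Nearly or almost linear solvers are known for symmetric diagonally dominant matrices [26], their block analogues [21], and directed Laplacians [7]. For those classes the known bounds are better than ours, and Laplacians can also be handled through matrix-vector products alone [17]. Matrices spectrally equivalent to an unknown Laplacian are treated in [16] in nearly quadratic time. Several other small enlargements of the Laplacian class are as hard as general sparse systems [22].

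Algebraic spectral methods, from the window method of [11] to [1, 20], control the two-level convergence rate, but leave the size of the coarse space to the spectra of local problems. Adaptive methods [4] learn interpolation from test vectors, as we do, without a general complexity bound. Fast recovery of elliptic solution operators from their action [24, 25] uses a given geometry or cluster tree. We know of no earlier almost linear bound under (1.1), or for either application in the generality above.

Several ingredients are borrowed. Continuation in the shift comes from [23, 18]. Trading recursion depth against accuracy per level appears in [7]. We use the sketches of [14, 8], the pairing of magnitudes with sampling rates from [15], and row and column sampling as in [12, 10]. The new step is Theorem 4.1, together with its use on resolvents.

Section 2 fixes notation and adapts the two sketches. Section 3 proves a sampling lemma for the entries of one magnitude, and Section 4 sums over magnitudes. The W-cycle is analyzed in Section 5. Section 6 contains the applications.

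## 2. Preliminaries

Throughout, $n\ge2$ and $0<\beta\le1/2$. Inequalities written with $\le$ between vectors or matrices are entrywise, and $\preceq$ is the semidefinite order. Implied constants are absolute unless stated otherwise. We count exact real operations, comparisons, square roots, and draws of uniform or Cauchy random variables at unit cost.

### 2.1. The absolute norm

Let $\|X\|_{\rm abs}=\||X|\|$. This norm is submultiplicative, and $|X|\le Y$ implies $\|X\|_{\rm abs}\le\|Y\|$. We shall use the standard inequalities

$$\|X\|\le\|X\|_{\rm abs}\le\big(\|X\|_1\|X\|_\infty\big)^{1/2},\qquad \|X\|_{\rm abs}\le\|X\|_F\le(\operatorname{rank}X)^{1/2}\|X\|. \tag{2.1}$$

Letting $t\to\infty$ in (1.1) gives $\Gamma(A)\ge1$. Also, $\Gamma(cA)=\Gamma(A)$ for $c>0$.

### 2.2. Weights

A bound on the absolute norm can be turned into a weighted bound on row sums, without access to any entry.

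**Lemma 2.1.** *Let $F$ be $n\times n$ with $\|F\|_{\rm abs}\le1$. Using $O(\log^2(n/\beta))$ products with $F$, and $n$ times as many further operations, one can compute a vector $d\ge\mathbf 1$ which with probability at least $1-\beta$ satisfies*

$$\|d\|^2\le4n,\qquad |F|d\le8d .$$

**Proof.** Let $x\ge0$, and let $c$ have independent standard Cauchy entries. As in [14], $\sum_jF_{ij}x_jc_j$ is distributed as $(|F|x)_i$ times a standard Cauchy variable. The modulus of such a variable is below $1/2$ with probability less than $0.3$, and above $2$ with the same probability. Take twice the median modulus over $O(\log(n/\beta))$ repetitions. This gives a vector $x'$ with

$$|F|x\le x'\le4|F|x,$$

except with probability $\beta/n$.

Start from $x_0=\mathbf 1$ and repeat this $r=\lceil\log_2n\rceil$ times, with fresh randomness, to obtain $x_1,\dots,x_r$. Put $d=\sum_{k=0}^r8^{-k}x_k$. Since $\|x_k\|\le4^k\sqrt n$, we have $\|d\|\le2\sqrt n$. Moreover,

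$$|F|d\le\sum_{k=0}^{r-1}8^{-k}x_{k+1}+2^{-r}\sqrt n\,\mathbf 1\le8(d-\mathbf 1)+\mathbf 1 .\qquad\square$$

### 2.3. Reading the large entries

The next lemma applies the group testing sketch of [8] to all rows of a matrix at once.

**Lemma 2.2.** *Let $Z$ have $n$ rows and at most $n$ columns. Let $s\ge1$ and $0<\epsilon<1$, and assume that*

$$\sum_j\min(|Z_{ij}|,1)\le s\quad\text{for every } i .$$

*Using $O(s\epsilon^{-1}\log^2(n/\beta))$ products with $Z$, and $n$ times as many further operations, one can compute a matrix $\widetilde Z$ with $O(s\epsilon^{-1}\log(n/\beta))$ nonzeros per row. With probability at least $1-\beta$, it satisfies $|\widetilde Z_{ij}-Z_{ij}|\le\epsilon$ for all $i,j$.*

**Proof.** Assign the columns independently and uniformly to $b=\lceil12s/\epsilon\rceil$ buckets. For each binary digit of the column index, split every bucket into two parts according to that digit. Multiply $Z$ by the indicator vectors of all these parts. Perform $T=O(\log(n/\beta))$ independent trials of this kind.

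Call a trial good for $(i,j)$ if the other columns $j'$ in the bucket of $j$ satisfy $\sum_{j'}\min(|Z_{ij'}|,1)<\epsilon/3$. In that case $\sum_{j'}|Z_{ij'}|<\epsilon/3$ as well. By Markov's inequality a trial is good with probability at least $3/4$. Hence, with probability at least $1-\beta$, every pair $(i,j)$ has a majority of good trials. The median over the trials of the sum of row $i$ over the bucket of $j$ is then within $\epsilon/3$ of $Z_{ij}$.

For each row, trial and bucket, form a candidate index by choosing, at each digit, the part whose sum has the larger modulus. If $|Z_{ij}|>\epsilon$, a good trial produces the candidate $j$. Use the median estimate at the at most $bT$ valid candidates of each row, and zero elsewhere. $\square$

## 3. A sampling lemma

In this section $d\ge\mathbf 1$, and $f=(f_{ij})$ is a symmetric $n\times n$ matrix with

$$\sum_j|f_{ij}|\,d_j^2\le1\quad\text{for every } i. \tag{3.1}$$

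Fix a magnitude $p\in(0,1]$ and an oversampling factor $k\ge1$. A *coarse set* $C$ contains each index $j$ independently with probability

$$q_j=\min(1,\,kp\,d_j^2).$$

Its scaled injection $S$ has the columns $e_j/\sqrt{q_j}$, $j\in C$. We first record a standard sampling estimate.

**Lemma 3.1.** *Let $X$ have $n$ rows $x_j^T$ and at most $4n$ columns. Assume $\|X\|\le3$ and $\|x_j\|^2\le18p\,d_j^2$. If $0<\epsilon\le1$ and $k\ge c\,\epsilon^{-2}\log(n/\beta)$ for a sufficiently large absolute constant $c$, then with probability at least $1-\beta$,*

$$\|X^TSS^TX-X^TX\|\le\epsilon .$$

**Proof.** We use the matrix Bernstein inequality [27, Theorem 1.4]. For independent centered symmetric matrices $Z_j$ of order $n'$, with $\|Z_j\|\le a$ and $\|\sum_j\mathbb EZ_j^2\|\le v$, it gives

$$\Pr\Big(\big\|\textstyle\sum_jZ_j\big\|\ge\epsilon\Big)\le2n'\exp\Big(-\frac{\epsilon^2}{2v+2a\epsilon/3}\Big).$$

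Take $Z_j=(\mathbf 1_{j\in C}/q_j-1)x_jx_j^T$. This vanishes if $q_j=1$. Otherwise $\|x_j\|^2/q_j\le18/k$. We may therefore take $a=18/k$ and $v=162/k$. $\square$

We now isolate the entries of $f$ of magnitude about $p$. Let $\chi$ be zero on $[0,1/2]$, one on $[1,\infty)$, and linear in between. Define

$$\psi_p(x)=x\big(\chi(|x|/p)-\chi(|x|/(2p))\big),\qquad H_p=\big(d_i\,\psi_p(f_{ij})\,d_j\big)_{i,j}. \tag{3.2}$$

The function $\psi_p$ vanishes unless $p/2<|x|<2p$. It satisfies $|\psi_p(x)|\le|x|$ and has Lipschitz constant $3$.

The matrix $H_p$ may be dense, and products with it are not available. Nevertheless, its columns on a coarse set can be read from products with $f$, and two coarse sets are enough to approximate all of it.

**Lemma 3.2 (sampling lemma).** *Assume (3.1), and let $N\ge1$ be an integer. There is a number $Q=(2N\log(n/\beta))^{O(1)}$ for which the following holds. Using $Q$ products with $f$ and $nQ$ further operations, one can construct an operator $\widehat H_p$ such that, with probability at least $1-\beta$,*

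$$\|H_p-\widehat H_p\|\le2N^{-1/2}.$$

*Both $\widehat H_p$ and its transpose can be applied in $nQ$ operations.*

**Proof.** Write $H=H_p$. Let $\epsilon\le1/4$ be a tolerance to be fixed at the end. We use Lemmas 2.2 and 3.1 a total of $O(n)$ times, each with failure probability a small multiple of $\beta/n$. Thus $k=O(\epsilon^{-2}\log(n/\beta))$ suffices.

Introduce the nonnegative symmetric majorant

$$\overline H_{ij}=d_i\,|f_{ij}|\,d_j\ \ \text{if } |f_{ij}|\le3p,\qquad \overline H_{ij}=0\ \ \text{otherwise}.$$

Then $|H|\le\overline H$. By (3.1), $\overline Hd\le d$, so $\|H\|\le\|\overline H\|\le1$. Again by (3.1), row $i$ of $\overline H$ has squared norm at most $3p\,d_i^2$.

Draw independent coarse sets $C_1,C_2$, with injections $S_1,S_2$, and set

$$Y_1=HS_1,\qquad Y_2=HS_2,\qquad W=S_2^THS_1 .$$

*The first coarse set.* Lemma 3.1 for $X=[H,\overline H]$ gives

$$\|Y_1Y_1^T-H^2\|\le\epsilon,\qquad \|Y_1\|^2\le\|\overline HS_1\|^2\le2. \tag{3.3}$$

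For each $i$, apply the lemma also to the single column $\overline He_i/(\sqrt{3p}\,d_i)$. Its norm is at most one, and the square of its $j$th entry is at most $3p\,d_j^2$. It follows that row $i$ of $\overline HS_1$, and hence of $Y_1$, has squared norm at most $6p\,d_i^2$.

*The second coarse set.* Condition on these events. The matrix $X=[H,\overline H,Y_1,\overline HS_1]$ has $\|X\|^2\le6$, and its row $i$ has squared norm at most $18p\,d_i^2$. Apply Lemma 3.1 with $S_2$ and read off individual blocks:

$$\|Y_2W-HY_1\|\le\epsilon,\qquad \|\overline HS_2\|^2\le2,\qquad\|S_2^T\overline HS_1\|^2\le3 . \tag{3.4}$$

Together with (3.3), this yields

$$\|Y_2WY_1^T-H^3\|\le3\epsilon. \tag{3.5}$$

*Reading the sampled columns.* For each $i$ and each $\nu\in\{1,2\}$, apply Lemma 3.1 with $S_\nu$ to the column with entries $d_j\min(|f_{ij}|,p)^{1/2}$. Its norm is at most one by (3.1). Since $d_j^2/q_j\ge1/(kp)$, we obtain

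$$\sum_{j\in C_\nu}\min(|f_{ij}|/p,\,1)\le2k .$$

Lemma 2.2 therefore applies to the columns of $f/p$ indexed by $C_\nu$. It gives sparse estimates with $|\widetilde f_{ij}-f_{ij}|\le\epsilon p$ for all $i$ and all $j\in C_\nu$. Let $\widetilde Y_\nu$ have the entries $d_i\psi_p(\widetilde f_{ij})d_j/\sqrt{q_j}$, and let $\widetilde W=S_2^T\widetilde Y_1$.

The difference $\psi_p(\widetilde f_{ij})-\psi_p(f_{ij})$ vanishes unless $p/4\le|f_{ij}|\le3p$. In that range its modulus is at most $3\epsilon p\le12\epsilon|f_{ij}|$. Consequently,

$$|\widetilde Y_\nu-Y_\nu|\le12\epsilon\,\overline HS_\nu,\qquad|\widetilde W-W|\le12\epsilon\,S_2^T\overline HS_1 .$$

By (3.3) and (3.4), these errors have spectral norm $O(\epsilon)$.

*Reconstruction.* Put $T_2=\widetilde Y_1\widetilde Y_1^T$ and $T_3=\widetilde Y_2\widetilde W\widetilde Y_1^T$, both kept in factored form. From (3.3)–(3.5) there is an absolute constant $c_0\ge1$ with

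$$\|T_2-H^2\|\le c_0\epsilon,\qquad\|T_3-H^3\|\le c_0\epsilon .$$

Choose $\epsilon=N^{-5/2}/(4c_0)$ and define

$$\widehat H_p=\sum_{h=0}^{N-1}(I-T_2)^hT_3 . \tag{3.6}$$

Since $0\preceq T_2\preceq2I$, we have $\|I-T_2\|\le1$. The term with index $h$ thus differs from $(I-H^2)^hH^3$ by at most $(h+1)c_0\epsilon$. On the other hand,

$$\sum_{h=0}^{N-1}(I-H^2)^hH^3=H-H(I-H^2)^N,$$

and $|x|(1-x^2)^N\le N^{-1/2}$ on $[-1,1]$. Hence

$$\|H-\widehat H_p\|\le N^{-1/2}+c_0N^2\epsilon\le2N^{-1/2}.$$

The construction uses $O(k\epsilon^{-1}\log^2(n/\beta))$ products with $f$. Each of the three sparse factors has $O(k\epsilon^{-1}\log(n/\beta))$ nonzeros per row. Formula (3.6), or its transpose, uses them $O(N)$ times. This proves the cost bounds. $\square$

## 4. Compression of an operator from its action

It is known that a matrix can be sparsified by sampling its entries independently [2]. That requires access to individual entries, which we do not have for a resolvent. The following theorem needs only products.

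**Theorem 4.1.** *Let $F$ be a real $n\times n$ matrix with $\|F\|_{\rm abs}\le\Gamma$, where $\Gamma\ge1$ is given, and let $0<\delta\le1/2$. There is a number*

$$Q=\big(\Gamma\delta^{-1}\log(n/\beta)\big)^{O(1)}$$

*for which the following holds. Using $Q$ products with $F$ and $F^T$, and $nQ$ further operations, one can construct an operator $\widehat F$ such that $\|F-\widehat F\|\le\delta$ with probability at least $1-\beta$. Afterwards, $\widehat F$ and $\widehat F^T$ can be applied in $nQ$ operations, with no further use of $F$.*

**Proof.** Dividing $F$ and $\delta$ by $\Gamma$, we may assume $\Gamma=1$. We may also assume that $F$ is symmetric. Indeed,

$$\begin{bmatrix}0&F\\F^T&0\end{bmatrix}$$

has the same absolute norm as $F$, and the upper right block of an approximation to it approximates $F$.

Compute $d$ by Lemma 2.1 and put $f_{ij}=F_{ij}/(8d_id_j)$. Then (3.1) holds, and in particular $|f_{ij}|\le1$. A product with $f$ costs one product with $F$ and two diagonal scalings.

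Let $p_*$ be the largest power of $1/2$ not exceeding $\delta/(64n)$. Consider the $\ell=O(\log(n/\delta))$ magnitudes $p=1,\frac12,\dots,p_*$. For $|x|\le1$ the sum $\sum_p\psi_p(x)$ telescopes to $x\chi(|x|/p_*)$, which differs from $x$ by at most $p_*$. Therefore

$$\Big|F-8\sum_pH_p\Big|\le8p_*\,dd^T,\qquad\text{and so}\qquad\Big\|F-8\sum_pH_p\Big\|\le32np_*\le\frac\delta2 .$$

Apply Lemma 3.2 to each $p$ with $N=\lceil(32\ell/\delta)^2\rceil$, and set $\widehat F=8\sum_p\widehat H_p$. The additional error is at most $16\ell N^{-1/2}\le\delta/2$. Giving each of the $\ell+1$ randomized steps failure probability $\beta/(\ell+1)$ completes the proof. $\square$

## 5. An almost linear W-cycle

Theorem 4.1 is affordable only at low accuracy, so we cannot apply it to $A^{-1}$ and use the result as a preconditioner. Low accuracy is enough, however, to pass from one shift to a moderately smaller one.

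**Theorem 5.1.** *Let $A$ be a real nonsingular $n\times n$ matrix, and let numbers $\kappa\ge2$ and $\Gamma$ be given with*

$$\|A\|\le1,\qquad\|A^{-1}\|\le\kappa,\qquad\Gamma(A)\le\Gamma .$$

*A randomized algorithm constructs a linear operator $B$ such that, with probability at least $1-\beta$,*

$$\|I-AB\|\le1/4 .$$

*The construction, and each application of $B$, use at most $\Theta$ products with $A$ or $A^T$ and $n\Theta$ further exact arithmetic operations, where*

$$\Theta=\big(\Gamma\log(n\kappa/\beta)\big)^{O(1)}\,2^{O(\sqrt{\log\kappa})} .$$

**Proof.** Set

$$R=2^{\lceil\sqrt{\log_2\kappa}\,\rceil},\qquad\epsilon=(6R\Gamma^2)^{-2},\qquad t_j=\epsilon^{-1}R^{-j}.$$

Write $A_j=A+t_jI$ and $F_j=t_jA_j^{-1}$. Let $J$ be the first index with $t_J\le1/(8\kappa)$. Then

$$J\le1+\frac{\log_2(288\,\kappa R^2\Gamma^4)}{\log_2R},\qquad\text{so}\qquad2^J=O\big(\Gamma^4\,2^{\sqrt{\log_2\kappa}}\big). \tag{5.1}$$

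We construct operators $B_j$ whose residual matrices satisfy

$$E_j=I-A_jB_j,\qquad\|E_j\|\le\epsilon. \tag{5.2}$$

For $j=0$, take $B_0=t_0^{-1}I$. Suppose that $B_j$ has been constructed. The quotient $G=A_{j+1}A_j^{-1}$ satisfies

$$G=I-(1-R^{-1})F_j,\qquad G^{-1}=I+(R-1)F_{j+1}. \tag{5.3}$$

Hence $\|G\|\le2\Gamma$ and $\|G^{-1}\|\le R\Gamma$.

*Setup of the next level.* Put $M=A_{j+1}B_j=G(I-E_j)$. Then $\|M\|\le4\Gamma$ and $\|M^{-1}\|\le2R\Gamma$. Furthermore,

$$F_{j+1}=t_{j+1}B_jM^{-1},\qquad\|t_{j+1}B_j\|=R^{-1}\|F_j(I-E_j)\|\le\Gamma .$$

With $\alpha=(4\Gamma)^{-2}$, define

$$\widetilde F=t_{j+1}B_j\ \alpha\sum_{i=0}^{h-1}(I-\alpha M^TM)^iM^T .$$

Summing the geometric series gives

$$\|F_{j+1}-\widetilde F\|\le2R\Gamma^2\exp\!\big(-h/(64R^2\Gamma^4)\big).$$

For some $h=O(R^2\Gamma^4\log(nR\Gamma))$ this is at most $\epsilon/(2\sqrt n)$. By (2.1), we then have $\|\widetilde F\|_{\rm abs}\le2\Gamma$.

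The operator $\widetilde F$ is a fixed linear map, and we can apply both it and its transpose. Theorem 4.1, with $\delta=\epsilon/2$ and failure probability $\beta/J$, yields a fast operator $\widehat F_{j+1}$ with

$$\|\widehat F_{j+1}-F_{j+1}\|\le\epsilon .$$

*The cycle.* Define

$$C_j=B_j\big(I+(R-1)\widehat F_{j+1}\big),\qquad B_{j+1}=C_j\,(2I-A_{j+1}C_j). \tag{5.4}$$

By (5.3),

$$I-A_{j+1}C_j=GE_jG^{-1}-(R-1)\,G(I-E_j)(\widehat F_{j+1}-F_{j+1}).$$

The norm of the right-hand side is at most $2R\Gamma^2\epsilon+4R\Gamma\epsilon\le\sqrt\epsilon$. Since $E_{j+1}=(I-A_{j+1}C_j)^2$, this proves (5.2) at level $j+1$.

Finally, let $B=B_J$. From $t_J\kappa\le1/8$ we get $\|F_J\|\le1/7$. As $\epsilon\le1/36$,

$$\|I-AB\|=\|E_J+F_J(I-E_J)\|\le\epsilon+(1+\epsilon)/7\le1/4 .$$

All $J$ setup steps succeed with probability at least $1-\beta$.

*Cost.* Each $\widehat F_j$ is applied in $nQ$ operations, where $Q=(R\Gamma\log(nJ/\beta))^{O(1)}$, and it does not call any other level. By (5.4), one application of $B_{j+1}$ uses two applications of $B_j$, two of $\widehat F_{j+1}$, and one product with $A$. The same count holds for the transposes. Thus every $B_j$ costs $O(2^J)$ products with $A$ or $A^T$, and $O(2^JnQ)$ other operations.

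The setup of one level applies $B_j$ or $B_j^T$ a total of $O(hQ)$ times. Summing over the $J$ levels and using (5.1) gives the claim. $\square$

Starting from zero, the iteration $u\leftarrow u+B(b-Au)$ reaches relative residual $\tau$ in $O(\log(1/\tau))$ steps. It reaches relative error $\tau$ in $O(\log(\kappa/\tau))$ steps.

**Remark 5.1.** A bound for $\Gamma(A)$ need not be supplied. The operation count is bounded in terms of the input parameters whether or not the hypothesis holds. One can therefore try $\Gamma=2,4,8,\dots$, run the prescribed number of iterations for each value, and stop when the residual test is met.

**Remark 5.2.** For s.p.d. $A$, the first formula in (5.4) is a two-level method. Its smoother $B_j$ approximates $(A+t_jI)^{-1}$. For the exact shifted smoother, the optimal coarse spaces in the theory of [11] are spanned by the lowest eigenvectors of $A$; see [5]. The matrix $F_{j+1}$ is a smooth cutoff to those eigenvectors. Because its approximation is followed by $B_j$, the accuracy required depends on the ratio $R$ of successive shifts, and not on $\|A\|/t_{j+1}$.

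## 6. Matrices with a small resolvent bound

In this section we assume that bounds on $\|A\|$ and $\|A^{-1}\|$ are available. We call $A$ *polynomially conditioned* if the product of these bounds is $n^{O(1)}$. We say that a system is *solved in almost linear time* if relative error $\tau\le1/2$ is reached in $mn^{o(1)}\log(1/\tau)$ exact operations, setup included, with probability at least $1-1/n$.

### 6.1. Stability in the maximum norm

**Corollary 6.1.** *Let $A$ be nonsingular, and suppose that*

$$\|e^{-sA}\|_1\le\Gamma\quad\text{and}\quad\|e^{-sA}\|_\infty\le\Gamma\qquad\text{for all } s\ge0.$$

*Then $\Gamma(A)\le\Gamma$. If, in addition, $A$ is polynomially conditioned and $\Gamma\le n^{o(1)}$, then $Au=b$ can be solved in almost linear time. For symmetric $A$ the two semigroup bounds coincide.*

**Proof.** The formula $t(A+tI)^{-1}=\int_0^\infty te^{-st}e^{-sA}\,ds$ bounds both norms of the scaled resolvent by $\Gamma$. Now use (2.1) and Theorem 5.1. $\square$

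No assumption is made on the graph of $A$ or on the signs of its entries. Unlike diagonal dominance, the condition also tolerates unknown changes of basis, since

$$\Gamma(X^{-1}AX)\le\|X^{-1}\|_{\rm abs}\,\|X\|_{\rm abs}\,\Gamma(A).$$

For example, an orthogonal $X$ with at most $s$ nonzeros in each row and column costs a factor of at most $s$.

### 6.2. Unknown multigrid hierarchies

From now on $A$ is s.p.d. The objects introduced below are used only in the analysis.

**Definition 6.1.** Let $g\ge1$ be a nondecreasing function. A *hierarchy of growth $g$* for $A$ consists of

- index sets $I_0=\{1,\dots,n\},I_1,\dots,I_L$;
- undirected graphs $\mathcal G_l$ on $I_l$, in which every vertex is adjacent to itself, with $\mathcal G_L$ complete;
- interpolation matrices $P_l$ whose nonzeros lie in patterns $\mathcal P_l\subset I_{l-1}\times I_l$.

They are required to satisfy the following conditions.

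1. If $A_{ij}\ne0$, then $i\sim j$ in $\mathcal G_0$. If $(i,c),(j,c')\in\mathcal P_l$ and $i\sim j$ in $\mathcal G_{l-1}$, then $c\sim c'$ in $\mathcal G_l$.
2. Each row of $\mathcal P_l$ has at least one entry, and each column has at most $g(1)$ entries.
3. Every ball of radius $\rho\ge1$ in every $\mathcal G_l$ has at most $g(\rho)$ vertices.

We write $\Phi_0=I$ and $\Phi_l=P_1\cdots P_l$.

The first condition says that the graphs contain the Galerkin sparsity patterns. The third constrains each level only in its own graph metric. On the fine grid, the columns of $\Phi_l$ may therefore be supported on long curved tubes or thin sheets.

As a simple example, take a tensor grid in a fixed dimension $D$. At each step, halve any nonempty set of coordinate directions, using interpolation stencils of bounded width. Galerkin stencil widths increase by at most a constant per level, so $g(\rho)=O(((L+1)\rho)^D)$.

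The next proof approximates an inverse by a polynomial in a preconditioned matrix. This device is used to prove decay in [9, 19]. Here it gives low rank blocks, of the kind established for elliptic equations in [3].

**Theorem 6.1.** *Fix $t>0$ and put $\mathcal A=A+tI$. Suppose that a hierarchy of growth $g$ carries an s.p.d. additive preconditioner*

$$\mathcal B=\sum_{l=0}^L\Phi_lN_l\Phi_l^T,$$

*where $N_l$ couples only adjacent vertices of $\mathcal G_l$. Assume $\lambda_{\max}(\mathcal B\mathcal A)\le K\lambda_{\min}(\mathcal B\mathcal A)$, and let $k=\lceil\sqrt K\ln(2n)\rceil$. Then*

$$\|t\mathcal A^{-1}\|_{\rm abs}\le5\,(L+1)^{3/2}\,k^{1/2}\,g(4k)^{5/2}. \tag{6.1}$$

**Proof.** Chebyshev approximation gives a polynomial $q$ of degree less than $k$ with

$$|1-xq(x)|\le2e^{-2k/\sqrt K}\le1/n$$

on the spectrum of $\mathcal B\mathcal A$. Put $Z=t\,q(\mathcal B\mathcal A)\mathcal B$. Since $\|t\mathcal A^{-1}\|\le1$, we have $\|Z-t\mathcal A^{-1}\|\le1/n$. Therefore

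$$\|Z\|\le2,\qquad\|Z-t\mathcal A^{-1}\|_{\rm abs}\le1. \tag{6.2}$$

*Cells and distances.* For each index in $I_{l-1}$, choose a parent in its row of $\mathcal P_l$. Let $a_l(i)$ be the resulting ancestor on level $l$ of a fine index $i$. Call the nonempty fibers of $a_l$ the *cells* of level $l$, and set

$$\operatorname{dist}_l(i,j)=\operatorname{dist}_{\mathcal G_l}\big(a_l(i),a_l(j)\big).$$

Condition 1 implies $\operatorname{dist}_l\le\operatorname{dist}_{l-1}$. By induction on $l$, it also implies

$$(\Phi_l)_{ic}\ne0\quad\Longrightarrow\quad c\sim a_l(i). \tag{6.3}$$

*Ranks of distant blocks.* Put $\rho=4k$. Fix a cell $\omega$ of level $l$, and let $\Omega=\{j:\operatorname{dist}_l(\omega,j)>\rho\}$. We claim that

$$\operatorname{rank}Z[\omega,\Omega]\le r:=kL\,g(\rho). \tag{6.4}$$

Split $\mathcal B=\mathcal B'+\mathcal B''$, where $\mathcal B'$ contains levels $0,\dots,l$. By (6.3), $\mathcal B'$ couples only indices with $\operatorname{dist}_l\le3$. The matrix $\mathcal A$ couples only indices with $\operatorname{dist}_l\le1$. For $0\le s<k$,

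$$(\mathcal B\mathcal A)^s\mathcal B=(\mathcal B'\mathcal A)^s\mathcal B'+\sum_{h=0}^s(\mathcal B'\mathcal A)^h\mathcal B''(\mathcal A\mathcal B)^{s-h}.$$

The first term vanishes on $\omega\times\Omega$, because $4s+3<\rho$. Hence every column of $Z[\omega,\Omega]$ is a linear combination of the restrictions to $\omega$ of the vectors

$$(\mathcal B'\mathcal A)^h\Phi_{l'}e_c,\qquad0\le h<k,\quad l<l'\le L,\quad c\in I_{l'} .$$

By (6.3), such a restriction is zero unless $c$ lies within distance $4h+1\le\rho$ of $a_{l'}(\omega)$ in $\mathcal G_{l'}$. For each pair $(h,l')$ there are at most $g(\rho)$ such indices. This proves (6.4).

*Summation over levels.* Assign each entry $(i,j)$ of $Z$ to the smallest $l$ with $\operatorname{dist}_l(i,j)\le\rho$. Such an $l$ exists because $\mathcal G_L$ is complete. This gives a splitting $Z=\sum_{l=0}^LZ_l$.

The matrix $Z_0$ has at most $g(\rho)$ nonzeros in each row and column. Thus $\|Z_0\|_{\rm abs}\le2g(\rho)$.

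For $l\ge1$, the matrix $Z_l$ consists of blocks $Z[\omega,\omega']$, where $\omega,\omega'$ are cells of level $l-1$ with $\operatorname{dist}_{l-1}(\omega,\omega')>\rho$. By (2.1), (6.2) and (6.4), each block has absolute norm at most $2\sqrt r$. By conditions 2 and 3, each block row and block column contains at most $g(1)g(\rho)$ of these blocks. Therefore

$$\|t\mathcal A^{-1}\|_{\rm abs}\le1+2g(\rho)+2L\,g(1)g(\rho)\sqrt r,$$

which implies (6.1). $\square$

**Corollary 6.2.** *Consider a family of polynomially conditioned s.p.d. matrices. Let $D$ be fixed, and let $\nu,K\ge1$ and $L_*$ be at most $n^{o(1)}$. Call a hierarchy admissible if it has $L\le L_*$ and growth $g(\rho)=\nu\rho^D$. Assume one of the following.*

*(a) For each $t>0$ there is an admissible hierarchy, with interpolations of full column rank, whose Galerkin $V(1,1)$-cycle for $A+tI$ has energy convergence factor at most $1-1/K$. The smoother is Gauss–Seidel or convergent weighted Jacobi, and the coarsest solve is exact. The hierarchy may depend on $t$.*

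*(b) There is one admissible hierarchy with $\operatorname{cond}(\Phi_l^T\Phi_l)\le K$ for all $l$, which has the weak approximation property*

$$\lambda_l\min_{w\in V_{l+1}}\|v-w\|^2\le K\,v^TAv\qquad(v\in\mathbb R^n,\ 0\le l\le L).$$

*Here $V_l=\operatorname{Range}(\Phi_l)$, $V_{L+1}=\{0\}$, and $\lambda_l=\max_{0\ne v\in V_l}v^TAv/v^Tv$.*

*Then $\Gamma(A)\le n^{o(1)}$, and $Au=b$ can be solved in almost linear time without knowledge of any of these hierarchies.*

**Proof.** By Theorems 5.1 and 6.1, it suffices to find, for each $t$, an additive preconditioner for $\mathcal A=A+tI$ whose condition number is polynomial in $\nu$, $K$ and $L+1$. We use preconditioners of the type introduced in [6].

(a) Put $\mathcal A_l=\Phi_l^T\mathcal A\Phi_l$. Let $D_l$ be its diagonal for $l<L$, and let $D_L=\mathcal A_L$. Take $N_l=D_l^{-1}$. Each row of $\mathcal A_l$ has at most $\nu$ nonzeros, so $\mathcal A_l\preceq\nu D_l$. It follows that $\lambda_{\max}(\mathcal B\mathcal A)\le\nu(L+1)$.

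The error operator $E$ of the V-cycle is a product of factors $I-T$, at most two per level, each nonexpansive in the energy norm. For a vector $v$, put $r_l=\Phi_l^T\mathcal Av$. A factor on level $l$ has $Tv=\Phi_lx$, where $x$ is the correction computed from $r_l$. We claim that

$$x^T\mathcal A_lx\le4\,r_l^TD_l^{-1}r_l .$$

For Gauss–Seidel this follows from the identity $x^T\mathcal A_lx=2x^Tr_l-x^TD_lx$. For Jacobi with weight $\theta$, it follows from $\theta\mathcal A_l\preceq2D_l$ and $\theta\le2$. For the coarsest solve it is immediate.

Telescoping the product and applying the Cauchy–Schwarz inequality gives

$$K^{-1}\|v\|_{\mathcal A}\le\|(I-E)v\|_{\mathcal A}\le\sum_T\|Tv\|_{\mathcal A}\le4\sqrt{L+1}\,\big(v^T\mathcal A\mathcal B\mathcal Av\big)^{1/2}.$$

The condition number of $\mathcal B\mathcal A$ is therefore at most $16\nu K^2(L+1)^2$.

(b) Take $N_l=(\lambda_l+t)^{-1}\|\Phi_l\|^{-2}I$. Then $\Phi_lN_l\Phi_l^T\preceq\mathcal A^{-1}$ for each $l$, so $\lambda_{\max}(\mathcal B\mathcal A)\le L+1$.

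Let $Q_l$ be the Euclidean orthogonal projector onto $V_l$, and write $(Q_l-Q_{l+1})v=\Phi_lc_l$. These vectors are mutually orthogonal and sum to $v$. They also satisfy $\|\Phi_lc_l\|\le\|(I-Q_{l+1})v\|$. The variational formula for an additive preconditioner gives

$$v^T\mathcal B^{-1}v\le\sum_lc_l^TN_l^{-1}c_l\le K\sum_l(\lambda_l+t)\|\Phi_lc_l\|^2\le K^2(L+1)\,v^T\mathcal Av .$$

The condition number is thus at most $K^2(L+1)^2$. $\square$

**Remark 6.1.** These are asymptotic results. The exponents hidden in $\Theta$ are large, and we have given neither a rounding error analysis nor a practical implementation. The algorithm does not recover the unknown hierarchy, and its cost exceeds that of an optimal multigrid method by a factor $n^{o(1)}$. We do not know whether the shifts in Corollary 6.2(a), or the growth condition on the level graphs, can be dispensed with.
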